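# An incremental algorithm for multi-tier facility location with monotone cable prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incremental construction of a network in which each of $n$ unit-demand customers must pass through $T$ tiers of facilities in a common metric. Every tier has its own sites, opening costs and cable. A cable has a fixed price and a per-customer price per unit of length. The task is to order the customers and give each a permanent route so that, for every $\ell$, the first $\ell$ routes cost little more than the cheapest network for any $\ell$ customers.

Assume that from one tier to the next, fixed prices do not fall and per-customer prices do not rise. Let $K$ be the number of distinct per-customer prices. We give a deterministic polynomial-time algorithm with competitive ratio $O(K^2\log^2 2K)$, independent of $T$ and $n$. The ratio is $O(\log 2K)$ if the fixed price at least doubles whenever the per-customer price more than halves. Under this extra condition we also approximate the cost of serving all customers within an absolute constant.

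As special cases we obtain a constant ratio for incremental rooted connected facility location, and the ratio $O(\log\log n)$ for its version with buy-at-bulk access cables whose fixed prices do not exceed the core price.

**Keywords:** incremental algorithm, multi-level facility location, connected facility location, buy-at-bulk network design, outliers, competitive ratio

## 1 Introduction

In a multi-tier network, the traffic of a customer travels over a first kind of cable to a facility of the first tier. It continues over a second kind of cable to a facility of the second tier, and so on up to tier $T$. A facility, and the fixed part of the cost of a cable, are paid for once, however many customers use them. In the *quota problem* we are also given a number $\ell$, and we look for the cheapest network that serves $\ell$ customers of our choice.

In the *incremental problem* the customers are connected one at a time, in an order chosen by the algorithm, and no route is ever changed. After each step, the network built so far is compared with the optimum of the corresponding quota problem. Arulselvan, Maurer and Skutella [2] introduced this model for uncapacitated facility location. That is the case of one tier whose cable has no fixed price.

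### Motivation

The model of [2] describes the rollout of a telecommunication network. Such a network has shared cables and several layers of equipment between the customer and the backbone. Accordingly, [2] closes by proposing the same study for buy-at-bulk network design and connected facility location. The multi-tier model contains both problems, and it allows them to be stacked to any depth.

Depth is the main obstacle. A customer is cheap only if enough suitable neighbours are served too, and the relevant neighbourhood changes from tier to tier. An algorithm that loses a constant fraction of the good customers in each tier has a ratio exponential in $T$.

### Previous work

For one tier without fixed cable prices, [2] gives the ratio 8. It combines an algorithm for facility location with outliers, a problem introduced in [6], with the doubling technique of [7, 16]. Doubling works in our model as well, so the difficulty lies in the quota problem.

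When all customers must be served, constant factors are known for multi-level facility location [1], connected facility location [20], single-sink buy-at-bulk [11, 21] and buy-at-bulk connected facility location [9]. For buy-at-bulk facility location, the ratio was linear in the number of cable types [9, 18] until Zhao and Xiao [22] recently obtained a constant. Each of these models has either no fixed cable prices or only one tier with opening costs.

With a quota, constant factors are known for the $k$-MST problem [5] and for multi-level facility location [13]. For single-sink buy-at-bulk with a quota, the tree-embedding method of Awerbuch and Azar [3], with the embedding of [8], gives a logarithmic ratio. Polylogarithmic ratios are known when prices vary between edges [12, 14]. We know of no published ratio independent of the instance size for the multi-tier quota problem with fixed cable prices.

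Several of our ingredients are borrowed:

- Alternating between Steiner-like steps and gathering steps is due to Guha, Meyerson and Munagala [11].
- Our gathering radii are modelled on those of Mettu and Plaxton [17].
- Our LP rounding selects whole paths as in [1] and uses light approximate shortest-path trees as in [21].
- Reaching an exact quota by combining a bicriteria algorithm with an algorithm for few outliers follows Blum, Ravi and Vempala [5].
- The deletion argument in Lemma 4.4 resembles the analysis of cost-sharing mechanisms in [19].

### Contribution

We assume unit demands and a common metric. Section 2 defines *monotone* prices and the stronger condition of *separated* prices. Let $K$ be the number of distinct per-customer prices. We give deterministic polynomial-time algorithms with the following ratios, for any number of tiers and arbitrary opening costs.

| | separated prices | monotone prices |
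|---|---|---|
| incremental and quota problems | $O(\log 2K)$ | $O(K^2\log^2 2K)$ |
| serving all customers | $O(1)$ | $O(K)$ |

The main tool is a procedure that finds a network of low cost per customer. It builds the network from the bottom up, using estimates of the distance to the next facility. Whenever an estimate is too optimistic, it raises the estimate and starts again. We show that half of the customers of a good reference solution survive all these restarts. The proof uses only constant-factor information in each tier, yet the losses do not multiply. The constants are large and we have not optimized them.

### Organization

Section 2 defines the problem. Section 3 describes the algorithm and Section 4 analyses it. Section 5 derives the results for connected and buy-at-bulk facility location. Section 6 lists what remains open.

## 2 Problem definition

We are given a finite metric space $(V,d)$ and a set $R$ of $n$ customers located at points of $V$. We use the same symbol for a customer and its location. Each tier $t=1,\dots,T$ has a nonempty set $F_t\subseteq V$ of sites with opening costs $f_t\ge0$, a *fixed price* $b_t\ge 0$ and a *per-customer price* $c_t\ge0$. All data are rational.

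Form a digraph with the nodes $(v,t)$ for $v\in V$ and $1\le t\le T$, and a sink. Every pair $(v,T+1)$ denotes the sink. There are two kinds of arcs.

- A *cable arc* from $(u,t)$ to $(v,t)$ has length $d(u,v)$, fixed cost $b_t\,d(u,v)$ and unit cost $c_t\,d(u,v)$.
- A *site arc* from $(v,t)$ to $(v,t+1)$, for $v\in F_t$, has length $0$, fixed cost $f_t(v)$ and unit cost $0$.

We write $\operatorname{len}$ and $\operatorname{fix}$ for length and fixed cost. A *route* of customer $j$ is a path from $(j,1)$ to the sink. A *solution* consists of one route for each customer it serves. Its cost is the fixed cost of all arcs used plus the unit costs of all routes. Deleting customers does not increase the cost, and a union of solutions costs at most the sum of their costs.

Let $OPT_\ell$ be the least cost of serving $\ell$ customers. We may assume that the routes of an optimal solution form a tree directed towards the sink: take a shortest-path tree for the unit costs among the arcs used.

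An *incremental solution* is an order of $R$ together with a route for each customer. Its *competitive ratio* is the least $\alpha$ such that the first $\ell$ routes cost at most $\alpha\, OPT_\ell$ for all $\ell$.

The prices are *monotone* if
$$b_1\le\dots\le b_T\qquad\text{and}\qquad c_1\ge\dots\ge c_T .$$
They are *separated* if they are monotone and $b_t\ge 2b_s$ whenever $c_t<c_s/2$. Different tiers may use the same cable, and fixed prices may be zero. We let $K=|\{c_1,\dots,c_T\}|$.

## 3 Algorithm $TierInc$

We describe the algorithm for separated prices. The changes for monotone prices are given in Theorem 4.9. We use three polynomial-time algorithms from the literature.

- **(R1)** Given a metric with vertex weights, a start and a length bound, one can find a path from the start that obeys the bound and collects at least a quarter of the largest possible weight [4].
- **(R2)** Given a graph with edge lengths, terminals and a root, one can find a tree containing them with the following guarantee [10]. If $y\ge0$ gives capacity at least 1 to every cut separating a terminal from the root, the tree has length at most $2\sum_e \operatorname{len}(e)y_e$.
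- **(R3)** In a connected graph with a root, one can find a spanning tree that is at most three times as long as a minimum spanning tree and at most doubles every distance to the root [15].

**Levels.** Customers with a route of cost zero are served first and deleted, so we may assume $OPT_1>0$. Add the same positive amount to all $c_t$, small enough that no $OPT_\ell$ more than doubles. This preserves monotonicity and separation.

Put $\Gamma=4096$ and $t_1=1$. Let $t_{i+1}$ be the first tier whose per-customer price is at most $c_{t_i}/\Gamma$. This gives tiers $t_1<\dots<t_m$ with $m\le K$, and we put $t_{m+1}=T+1$. Write $a_i=c_{t_i}$ and $\sigma_i=b_{t_i}$.

The tiers $t_i,\dots,t_{i+1}-1$ form *level* $i$. We raise their per-customer prices to $a_i$, which changes costs by a factor of at most $\Gamma$. An arc belongs to the level of its tail. An arc $e$ of level $i$ now has unit cost $a_i\operatorname{len}(e)$ and fixed cost at least $\sigma_i\operatorname{len}(e)$. Moreover,
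$$a_{i+1}\le a_i/\Gamma , \tag{1}$$
$$\sigma_{i+1}\ge 2\sigma_i . \tag{2}$$

The nodes $(v,t_i)$ form *layer* $i$. An *$i$-passage* is a path of level-$i$ arcs from layer $i$ to layer $i+1$. Every route is a concatenation of one passage of each level.

**Procedure $Dense(N,k,\pi)$.** This procedure looks for at most $k$ customers of $N\subseteq R$ that can be served at a cost of roughly $\pi$ each.

Let $m'$ be the least $i$ such that $i=m$ or $\sigma_{i+1}>ka_i/\Gamma$. Within this procedure, merge the levels $m',\dots,m$ into one level with per-customer price $\max\{a_{m'},\sigma_{m'}/k\}$. We again write $m$ and $a_m$ for the index and price of the last level. Then (1) and (2) still hold, and
$$\sigma_i\le ka_i\quad(i\le m),\qquad \sigma_{i+1}\le ka_i/\Gamma\quad(i<m). \tag{3}$$
No price has fallen. The cost of a solution with at most $k$ customers has grown by at most $\Gamma$ times its fixed cost. With a sufficiently large absolute constant $C$, put
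$$p=(1+\Gamma)\pi,\qquad L=\lceil\log_2 2m\rceil,\qquad \Pi=400Lp,\qquad \Lambda=C\Pi .$$
Put $w_i=\max\{1,\lceil\sigma_{i+1}/a_i\rceil\}$ for $i<m$, and $w_m=1$.

Customers travel in *groups*, which merge and never split. Each customer has an account and is *live* while its account is below $\Lambda$. A customer that is no longer live stays in its group. The estimates are functions $\rho_1,\dots,\rho_m$ on $V$.

1. Set all $\rho_i$ to zero.
2. Start a new *pass*. *Admit* the customers $j\in N$ with $\sum_i a_i\rho_i(j)\le50\Pi$. Each forms its own group at $(j,1)$ and has account 0.
3. For $i=1,\dots,m$:
   - (a) Run the chain step in layer $i$.
   - (b) Compute the radii $\tau_u$. If they are infinite, fail.
   - (c) Let $\hat\rho(v)=\min_u\,(d(v,u)+\tau_u)$. If $\hat\rho(v)>\rho_i(v)$ for some $v$, set $\rho_i:=\max\{\rho_i,\hat\rho\}$ and go to line 2.
   - (d) Run the gathering step.
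4. Trim the set of customers that reached the sink and return their routes.

*Chain step.* Repeat the following while some group is unprocessed. For each unprocessed group, at position $x$ say, apply (R1) with start $x$ and length bound $\rho_i(x)/4$. The weights are the numbers of live customers in the unprocessed groups. The resulting *chain* includes the starting group. If it collects $\omega$ live customers, its *price* is $\sigma_i\rho_i(x)/\omega$.

Take a chain of least price. If the price exceeds $\Lambda$, discard all unprocessed groups for this pass. Otherwise add the price to the account of each of the $\omega$ customers, move the groups of the chain along it to $x$, and merge them into one processed group.

*Radii.* Let $\nu(u,\tau)$ be the number of live customers whose group is within distance $\tau$ of $u\in V$. Let $\tau_u$ be the least $\tau$ such that $\nu(u,\tau)\ge w_i/2$ and some $i$-passage $P_u$ starting at $(u,t_i)$ satisfies
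$$\frac{\operatorname{fix}(P_u)}{\min\{\nu(u,\tau),k\}}+a_i\operatorname{len}(P_u)\le a_i\tau . \tag{4}$$
It is found by shortest-path computations. The radii are either all finite or all infinite.

*Gathering step.* Scan $V$ in order of nondecreasing $\tau_u$. Keep $u$ if $d(u,u')>2\tau_u$ for all $u'$ kept before. Every group moves in layer $i$ to a nearest kept point $u$. The groups arriving at $u$ merge and follow $P_u$.

*Trimming.* Call a chain segment, a move to a kept point, or a passage a *move*. The sets of users of the moves form a laminar family. If more than $k$ customers reach the sink, list them so that each of these sets is consecutive. Cut the list into batches of $k$ and return the cheapest full batch.

**Procedure $Round(N,z)$.** This procedure serves all but at most $2z$ customers of $N$. Solve the linear program with arc variables $x_e\ge0$ and, for each $j\in N$, a flow $g^j\le x$ of value $\xi_j\in[0,1]$ from $(j,1)$ to the sink. Require $\sum_j(1-\xi_j)\le z$. Minimize $\sum_e\operatorname{fix}(e)x_e$ plus the unit costs of the flows.

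We serve $S=\{j:\xi_j\ge1/2\}$. For $j\in S$, a path decomposition of $g^j/\xi_j$ gives a random route $Q_j$ with $\Pr[e\in Q_j]\le 2x_e$. Let $\mu(j)$ be the least number with $\Pr[\operatorname{len}(Q_j)\le\mu(j)]\ge1/2$. Let $\lambda_i(j)$ be four times the expected length of the first $i$ passages of $Q_j$, so that $\lambda_0(j)=0$.

To *select centres* for radii $\varrho$, scan the customers by nondecreasing radius. Select $j$ if its distance to all earlier centres exceeds $4\varrho(j)$. The balls of radius $2\varrho(c)$ around the centres $c$ are disjoint. Every $j$ has a centre $c$ with $d(j,c)\le4\varrho(j)$ and $\varrho(c)\le\varrho(j)$.

1. Select centres in $S$ for the radii $\mu$. For each centre $c$ build an *exit*: among the outcomes of $Q_c$ of length at most $\mu(c)$, one of least fixed cost. Its first node in each layer is a *gate* with *toll* $\mu(c)$.
2. For $0\le i<m$, select a set $C_i$ of centres for the radii $\lambda_i$ among the $j\in S$ with $2\lambda_i(j)<\mu(j)$.
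3. For $1\le i<m$ and $c\in C_i$, consider the outcomes of $Q_c$ whose first $i$ passages have total length at most $\lambda_i(c)$. Build one of their $i$-passages of least fixed cost. Its start is a gate with toll $\lambda_i(c)$, and its end is a *terminal* of layer $i+1$. The terminals of layer 1 are the locations of $S$.
4. For each layer $i$, let $\psi_i(v)$ be the minimum over its gates of the distance from $v$ plus the toll. Add to $(V,d)$ a root joined to each $v$ by an edge of length $\psi_i(v)$. Connect the terminals to the root by (R2). Apply (R3) to the graph induced by the vertices of that tree.
5. A customer at a terminal follows the resulting tree to a gate, and then the passage or exit of that gate. This is repeated until it reaches the sink.

**Quota phase.** For each $\ell$, try $B=2^s\,OPT_1$ for $s=0,1,\dots$, up to the first value exceeding the cost of serving every customer separately. Both limits are computable by shortest paths.

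1. Start with the empty solution and $z:=\ell$. Let $S$ denote the set currently served.
2. While $|S|<\ell$ and $z\ge1$:
   - (a) Set $q:=\lceil z/4\rceil$.
   - (b) While $|S|<\ell$ and $Dense(R\setminus S,k,B/q)$ succeeds for some $k\le q$, add its output.
   - (c) If $|S|<\ell$, replace the whole solution by $Round(S,q-1)$ and set $z:=3(q-1)$.

Keep the cheapest result that serves at least $\ell$ customers, and delete any surplus. Call this solution $\mathcal S_\ell$ and its cost $\gamma_\ell$.

**Incremental phase.** Let $\gamma=\min_\ell\gamma_\ell$, and let $\ell_s$ be the largest $\ell$ with $\gamma_\ell\le2^s\gamma$. For $s=0,1,\dots$, append the customers of $\mathcal S_{\ell_s}$ that are not yet connected, with their routes in that solution.

## 4 Analysis

**Theorem 4.1.** *For separated prices, $TierInc$ runs in polynomial time and has competitive ratio $O(\log 2K)$. Each $\mathcal S_\ell$ costs $O(\log 2K)\,OPT_\ell$, and $Round(R,0)$ serves all customers at cost $O(OPT_n)$.*

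We first bound the cost of any output of $Dense$, and then show that it succeeds when a good solution exists. Lemmas 4.2–4.7 use the prices and levels of $Dense$.

Each $\rho_i$ is 1-Lipschitz, being a maximum of 1-Lipschitz functions. Define
$$\Delta_0(j)=0,\qquad\Delta_i(j)=7\Delta_{i-1}(j)+6\rho_i(j).$$
By (1), every admitted customer satisfies
$$\sum_i a_i\Delta_i(j)\le7\sum_ia_i\rho_i(j)\le350\Pi . \tag{5}$$

**Lemma 4.2.** *The following hold at level $i$ of every pass.*

*(a) A group at $v$ travels at most $\rho_i(v)/3$ in the chain step.*

*(b) If the gathering step sends a group from $x$ to $u$, then $d(x,u)\le2\rho_i(x)$ and $\tau_u\le2\rho_i(x)$. The group formed at $u$ has at least $\nu(u,\tau_u)\ge w_i/2$ live customers.*

*(c) Every member $j$ of that group travels at most $\Delta_i(j)$ in levels $1,\dots,i$, and $\tau_u\le\Delta_i(j)$.*

*Proof.* (a) If the group travels a distance $\lambda$ to $x$, then $4\lambda\le\rho_i(x)\le\rho_i(v)+\lambda$.

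(b) Let $u_0$ attain $\hat\rho(x)$, which is at most $\rho_i(x)$. Some kept point $u_1$ has $d(u_0,u_1)\le2\tau_{u_0}$ and $\tau_{u_1}\le\tau_{u_0}$. Hence $d(x,u)\le d(x,u_1)\le2\rho_i(x)$.

If $u=u_1$, then $\tau_u\le\rho_i(x)$. Otherwise $2\tau_u<d(u,u_1)\le4\rho_i(x)$, because the distance between two kept points exceeds twice either radius. For the same reason, every group within distance $\tau_u$ of $u$ moves to $u$.

(c) Let $j$ begin the level at $v$. By induction, $\rho_i(v)\le\rho_i(j)+\Delta_{i-1}(j)$. By (a), $\rho_i(x)\le\frac43\rho_i(v)$. By (4), the passage has length at most $\tau_u$. So $\tau_u$ and the distance travelled in this level are both at most $(\frac14+2+2)\rho_i(x)\le6\rho_i(v)$. $\square$

In particular, every group begins every level with a live customer, so prices are well defined.

**Lemma 4.3.** *$Dense$ runs in polynomial time. Unless it fails, it serves between $1$ and $k$ customers at cost $O(\Lambda)$ per customer.*

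*Proof.* A finite radius $\tau_u$ is either a distance in $V$ or the minimum of $\operatorname{fix}(P)/(a_i\nu)+\operatorname{len}(P)$ over the $i$-passages $P$ from $u$, for some $\nu\in\{1,\dots,k\}$. So each $\rho_i(v)$ has polynomially many possible values, and each restart increases one of them.

Let $n'\ge1$ customers reach the sink in the last pass. Groups never split, so all users of a move on their routes are among them. We bound three kinds of cost.

- The unit cost of each route is at most $350\Pi$, by (5).
- By (4) and Lemma 4.2, the fixed cost of an $i$-passage is at most the sum of $a_i\Delta_i(j)$ over its users. In total this is at most $350\Pi n'$.
- A chain towards $x$ and the following move to a kept point have fixed cost at most $\frac94\sigma_i\rho_i(x)$. This is $\frac94$ times the amount charged for the chain, and every account stays below $2\Lambda$.

The total is $O(\Lambda n')$.

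Suppose $n'>k$. By (4), an $i$-passage used by $j$ has fixed cost at most $ka_i\Delta_i(j)$. By (3) and (5), the moves of a single route therefore have fixed cost at most
$$\sum_i(\sigma_i+ka_i)\Delta_i(j)\le700k\Pi .$$
This bounds the fixed cost of the moves used by all members of a batch. For each move, at most two batches contain both users and non-users of it. There are at least $n'/(2k)$ full batches, so one of them costs $O(k\Lambda)$. $\square$

For the next four lemmas, fix a *reference solution*: a tree that serves a set $S^*\subseteq N$ of exactly $k$ customers, through a single site of tier $T$, at cost at most $pk$. Order $S^*$ by a depth-first search of this tree. Let $r_i(j)$ be the length of the first $i$ passages of the route of $j$. Let $y_i(j)\in V$ be the point where its $i$-th passage starts.

An *$i$-block* is a maximal set of customers whose $i$-passages end with the same arc. It is consecutive in the order. An *$i$-run* is a union of consecutive $i$-blocks. It is also an $h$-run for every $h\le i$. The only $m$-block is $S^*$.

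For an $i$-run $I$, let $H_i(I)$ be the sum of the lengths of the tree paths between the ends of the $i$-passages of consecutive blocks of $I$. These paths use only arcs of level greater than $i$. Put
$$\beta_i(I)=\operatorname{fix}(\text{level-}i\text{ arcs used by }I)+a_i\sum_{j\in I}r_i(j)+\sigma_{i+1}H_i(I),$$
$$\kappa_i(I)=\sum_{h\le i}2^{h-i}\beta_h(I),$$
where the last term of $\beta_m$ is zero. The values of $\kappa_i$ on disjoint runs inside $I$ sum to at most $\kappa_i(I)$. Also $\kappa_h(I)\le2^{i-h}\kappa_i(I)$ for $h\le i$.

An arc is counted at most twice in each $H_i(S^*)$. So by (2), $\sum_i\sigma_{i+1}H_i(S^*)$ is at most four times the fixed cost of the tree. Together with (1), this gives
$$\sum_{j\in S^*}\sum_ia_ir_i(j)\le2pk,\qquad\sum_i\kappa_i(S^*)\le10pk . \tag{6}$$

Let $A\subseteq S^*$ have at least $k/2$ elements. Then $|A|\ge w_i$ for all $i$, by (3). For $j\in A$ and a level $i$, we define a *window* $I$ and a number $\theta_i(j)$.

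- *First kind.* If the $i$-block of $j$ contains at least $w_i$ members of $A$, let $I$ be this block and put $\theta_i(j)=\kappa_i(I)/|I\cap A|$.
- *Second kind.* Otherwise, let $I$ minimize $\kappa_i$ among the $i$-runs that contain $j$ and at least $w_i$ members of $A$. Put $\theta_i(j)=\kappa_i(I)/w_i$.

In the second case $w_i\ge2$, and hence $w_i\le2\sigma_{i+1}/a_i$. In both cases, $W=I\cap A$ therefore satisfies
$$|W|\ge w_i,\qquad\kappa_i(I)\le\theta_i(j)|W|,\qquad a_iH_i(I)\le2\theta_i(j). \tag{7}$$
The *share* of $j$ at level $i$ is $s_i(j)=a_ir_i(j)+\theta_i(j)$. It depends on $A$.

**Lemma 4.4.** *There is a set $A\subseteq S^*$ with $|A|>k/2$ such that*

*(a) $\sum_is_i(j)\le\Pi$ for all $j\in A$, and*

*(b) for every $i$ and every $i$-block $I$, the arcs of level at most $i$ used by $I\cap A$ have fixed cost at most $4p|I\cap A|$.*

*Proof.* Start with $A=S^*$. While $|A|>k/2$ and a condition is violated, delete a customer violating (a) or all members of a block violating (b). We show that each rule deletes fewer than $k/4$ customers in total. The process must then stop because both conditions hold.

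After a deletion under (b), the arcs responsible for it are no longer used. Their total fixed cost is at most $pk$, so this rule deletes fewer than $k/4$ customers.

For rule (a), fix $i$ and $s>0$, and write $\kappa=\kappa_i(S^*)$. We claim that at most $4\kappa/s$ of the deleted customers have $\theta_i(j)>s$ at the time of their deletion.

If the window of such a customer is a block $I$ of the first kind, then $|I\cap A|<\kappa_i(I)/s$ at that time. This accounts for at most $\kappa/s$ deletions in all.

For the second kind, we may assume $\kappa>sw_i$, since $S^*$ is always a candidate window. Cut $S^*$ from left to right into parts. Each part is a longest run of value at most $sw_i$, or a single block if there is no such run. The union of two consecutive parts has value above $sw_i$. So there are at most $2\kappa/(sw_i)+1\le3\kappa/(sw_i)$ parts.

When a customer of the second kind is deleted with $\theta_i(j)>s$, its part contains fewer than $w_i$ members of $A$. For a single block, this is the definition of the second kind. Any other part would otherwise give $\theta_i(j)\le s$. Hence each part accounts for fewer than $w_i$ deletions, which proves the claim.

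Suppose rule (a) deletes $z$ customers. Each has $\sum_i\bigl(a_ir_i(j)+\min\{\Pi,\theta_i(j)\}\bigr)\ge\Pi$ when it is deleted. Splitting the integral below at $\Pi/(2m)$ and using (6), we get
$$z\Pi\le2pk+\sum_i\int_0^\Pi\min\Bigl\{z,\frac{4\kappa_i(S^*)}{s}\Bigr\}\,ds\le2pk+\frac{z\Pi}2+40Lpk .$$
Thus $z\le84k/400<k/4$. $\square$

From now on $A$ is this set. The next lemma bounds the lower-level shares inside a window.

**Lemma 4.5.** *Let $I$ be a window of level $i$, let $W=I\cap A$ and let $h<i$. Then $\sum_{j\in W}s_h(j)\le5\kappa_h(I)$.*

*Proof.* The terms $a_hr_h(j)$ sum to at most $\kappa_h(I)$. So do the terms $\theta_h(j)$ of the first kind.

We have $|W|\ge w_h$: either $i<m$ and $w_i\ge w_h$, or $W=A$. Cut $I$ from left to right into shortest $h$-runs with at least $w_h$ members of $A$, and add any remainder to the last one. Each of these runs $J$ contains fewer than $3w_h$ members of the second kind at level $h$. Each such member has $\theta_h(j)\le\kappa_h(J)/w_h$. These terms sum to at most $3\kappa_h(I)$. $\square$

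We will show that the estimates always satisfy
$$a_i\rho_i(j)\le50\,s_i(j)\qquad\text{for all }j\in A\text{ and all }i. \tag{8}$$
By Lemma 4.4(a), this implies that all of $A$ is admitted. The key step is that most members of every window stay live, whatever the other customers do.

**Lemma 4.6.** *Suppose that (8) holds and that a pass has just completed the chain step of level $i$. Let $I$ be the level-$i$ window of some $j_0\in A$, and let $W=I\cap A$. Then at least $\frac34|W|$ members of $W$ are live and have not been discarded.*

*Proof.* For $h\le i$, let $\chi_h(j)\in[0,\Lambda]$ be the amount charged to $j$ at level $h$. If $j$ is live when it is discarded at level $h$, put $\chi_h(j)=\Lambda$. It suffices to prove
$$\sum_{j\in W}\sum_{h\le i}\chi_h(j)\le\Lambda|W|/4 . \tag{9}$$

Let $E_h$ be the total length of the reference arcs of levels $h,\dots,i$ used by $W$. Together with the paths counted in $H_i(I)$, they connect all points $y_h(j)$ with $j\in W$. Define
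$$X_h=\sigma_h\bigl(E_h+H_i(I)+\rho_h(y_h(j_0))\bigr).$$
Define $\eta_1(j)=0$ and $\eta_h(j)=a_{h-1}(\Delta_{h-1}(j)+r_{h-1}(j))$ for $h\ge2$.

*Claim. For $0<s<\Lambda$, at most $72X_h/s$ members of $W$ have $\chi_h(j)>s$ and $\eta_h(j)\le s/144$.*

Assume there are such members. Let $Z$ be the set of groups containing them at the start of level $h$, and let $\omega$ be the number of live customers in $Z$. Consider the first iteration of the chain step in which the least price exceeds $s$. All groups of $Z$ are unprocessed at that time.

Join the position of each group of $Z$ to $y_h(j)$, for one such member $j$. For $h=1$ this link has length zero. For $h\ge2$ it has length at most $\eta_h(j)/a_{h-1}$, and the group has at least $\sigma_h/(2a_{h-1})$ live customers by Lemma 4.2(b). We obtain a connected graph that contains $y_h(j_0)$ and the positions of $Z$. Its length $\lambda$ satisfies
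$$\sigma_h\lambda\le\sigma_h(E_h+H_i(I))+\omega s/72 .$$

Hence some path of length at most $2\lambda$ visits all groups of $Z$. Cut it greedily into chains, where a chain starting at $x$ takes all subsequent groups within path length $\rho_h(x)/4$. For each start $x$ but the last, $\rho_h(x)$ is less than four times the path length to the next start. The last start satisfies $\rho_h(x)\le\rho_h(y_h(j_0))+\lambda$. So the values $\rho_h(x)$ sum to at most $9\lambda+\rho_h(y_h(j_0))$.

By averaging and (R1), the least price in this iteration is at most $4\sigma_h(9\lambda+\rho_h(y_h(j_0)))/\omega$. It exceeds $s$, so $\omega s<36X_h+\omega s/2$. This proves the claim.

Integrating over $s$ gives, for any $\varepsilon_h\in(0,1]$,
$$\sum_{j\in W}\chi_h(j)\le144\sum_{j\in W}\eta_h(j)+\varepsilon_h\Lambda|W|+72X_h\ln(1/\varepsilon_h). \tag{10}$$
Take $\varepsilon_h=1/(16(i-h+1)^2)$. Then $\sum_h\varepsilon_h\le1/8$ and $\ln(1/\varepsilon_h)\le4L$. By (5) and Lemma 4.4(a), $\sum_h\eta_h(j)\le351\Pi$. The three parts of $X_h$ are bounded as follows.

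- By (2) and Lemma 4.4(b), $\sum_h\sigma_hE_h\le8p|W|$.
- By (2) and (7), $\sigma_hH_i(I)\le2^{h-i}\kappa_i(I)\le2^{h-i}\Pi|W|$.
- By (8), $\rho_h(y_h(j_0))\le\rho_h(j_0)+r_h(j_0)\le51\Pi/a_h$. Also $\sigma_i/a_i\le2|W|$, by (7) if $i<m$ and by (3) if $i=m$. With (1) this gives $\sigma_h\rho_h(y_h(j_0))\le102\cdot2^{h-i}\Pi|W|$.

Since $\sum_h2^{h-i}\ln(1/\varepsilon_h)=O(1)$ and $Lp\le\Pi$, the sum of (10) over $h$ is at most $(\Lambda/8+C'\Pi)|W|$. Here $C'$ is an absolute constant that does not depend on $C$. Choosing $C\ge8C'$ gives (9). $\square$

**Lemma 4.7.** *If a reference solution exists, $Dense$ does not fail.*

*Proof.* Inequality (8) holds initially. Assume it holds when a pass computes the radii of level $i$. Fix $j\in A$ with window $I$. Put $W=I\cap A$, $\theta=\theta_i(j)$ and $s=s_i(j)$. We show that $a_i\hat\rho(j)\le50s$. Then the radii are finite and any update preserves (8).

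By the definition of $\Delta_{i-1}$, (8) and Lemma 4.5,
$$\sum_{j'\in W}a_i\Delta_{i-1}(j')\le6\sum_{h<i}7^{i-1-h}\,\Gamma^{h-i}\cdot250\cdot2^{i-h}\kappa_i(I)\le\frac{3000}{\Gamma-14}\,\kappa_i(I)\le\kappa_i(I).$$
So the numbers $a_i(r_i(j')+\Delta_{i-1}(j'))$ have average at most $2\theta$ over $W$. At least three quarters of them are at most $8\theta$. Let $W'$ consist of the members with this property that are live and not discarded. By Lemma 4.6, $|W'|\ge|W|/2$.

For $j'\in W'$ we have $d(j,j')\le r_i(j)+H_i(I)+r_i(j')$. By (7), the position $v$ of $j'$ before the chain step satisfies
$$a_id(j,v)\le a_ir_i(j)+2\theta+8\theta\le10s .$$
By Lemma 4.2(a) and (8), its position $x$ after the chain step satisfies
$$a_id(j,x)\le\tfrac43a_id(j,v)+\tfrac13a_i\rho_i(j)\le30s .$$

Let $P$ be the $i$-passage of some member of $W'$ in the reference solution, and let $u$ be its starting point. As above, $a_id(j,u)\le10s$. For $\tau=40s/a_i$ we therefore have
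$$\min\{\nu(u,\tau),k\}\ge|W|/2\ge w_i/2 .$$
Moreover, $\operatorname{fix}(P)\le\kappa_i(I)\le\theta|W|$ and $a_i\operatorname{len}(P)\le8\theta$. So the left side of (4) is at most $10\theta\le a_i\tau$. Hence $\tau_u\le\tau$ and $a_i\hat\rho(j)\le10s+40s$. $\square$

We now return to the levels before merging and analyse the second procedure.

**Lemma 4.8.** *If all but at most $z$ customers of $N$ can be served at cost $B$, then $Round(N,z)$ serves all but at most $2z$ of them at cost $O(B)$.*

*Proof.* The linear program has value at most $B$, and $|N\setminus S|\le2z$. Write $\hat x=2x$. Then $\sum_e\operatorname{fix}(e)\hat x_e\le2B$, and the expected unit costs of the routes $Q_j$ sum to at most $2B$.

*Exits and passages.* The exit of a centre $c$ is the cheapest among outcomes of total probability at least $1/2$, all of which stay within distance $\mu(c)$ of $c$. Its fixed cost is thus at most twice the sum of $\operatorname{fix}(e)\hat x_e$ over the arcs in that ball. The balls are disjoint, so the exits cost $O(B)$. The same argument applies to the $i$-passages, using only arcs of level $i$. So all passages together cost $O(B)$.

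*Trees.* Fix $0\le i<m$. Let $Y_i=\sum\operatorname{len}(e)\hat x_e$, where the sum runs over the arcs of level greater than $i$. We show that the tree in layer $i+1$ has length $O(Y_i)$. By (2), all trees then have fixed cost $O(\sum_i\sigma_{i+1}Y_i)=O(B)$.

Write $\psi=\psi_{i+1}$. This function is 1-Lipschitz, and the exits give $\psi(j)\le6\mu(j)$ for all $j\in S$. It suffices to connect the terminals belonging to $C_i$. Indeed, for $i=0$ every other terminal coincides with one of these or has $\psi=0$.

For $c\in C_i$, call an outcome of $Q_c$ *good* if its length is at least $\mu(c)$ and its first $i$ passages have length at most $\lambda_i(c)$. This has probability at least $1/4$. The rest of a good route, its *tail*, has length greater than $\mu(c)/2>\lambda_i(c)$.

The arcs starting within the first $\lambda_i(c)$ units of the tail have total length at least $\lambda_i(c)$. They start within distance $2\lambda_i(c)$ of $c$. These balls are disjoint, so
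$$\sum_{c\in C_i}\lambda_i(c)\le4Y_i .$$

Define capacities on the graph of line 4 by adding three contributions.

1. Each cable arc $e$ of level greater than $i$ adds $\hat x_e$ to the corresponding edge.
2. If that arc starts at $v$, it also adds $\hat x_e\min\{1,14\operatorname{len}(e)/\psi(v)\}$ to the root edge at $v$. The minimum is 1 if $\psi(v)=0$.
3. Each good outcome of $Q_c$, for $c\in C_i$, adds its probability to the edge between the terminal of $c$ and the start of the tail. This edge has length at most $2\lambda_i(c)$.

The sum of length times capacity is at most $(1+14+8)Y_i$.

Let $U\subseteq V$ contain the terminal of $c$, and consider a good outcome of $Q_c$. If its tail starts outside $U$ or leaves $U$, then contribution 3 or 1 puts its probability on the cut. Otherwise, consider the arcs starting within the first $\mu(c)/2$ units of the tail. They have total length at least $\mu(c)/2$, and $\psi\le7\mu(c)$ at their starts. So their factors in contribution 2 sum to at least 1.

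Since $\Pr[e\in Q_c]\le\hat x_e$, the cut has capacity at least $1/4$. Now (R2) and (R3) give the bound $O(Y_i)$.

*Unit costs.* We have $\psi_i(j)\le12\lambda_i(j)$ for all $j\in S$ and $1\le i\le m$. If $2\lambda_i(j)\ge\mu(j)$, which always holds for $i=m$, this follows from the exits. Otherwise a centre of $C_i$ gives $\psi_i(j)\le6\lambda_i(j)$.

Let $D_i(j)$ be the distance travelled by $j$ in the first $i$ repetitions of line 5, and put $D_0(j)=0$. A toll bounds the remaining length of its passage or exit. So (R3) gives
$$D_i(j)\le D_{i-1}(j)+2\bigl(\psi_i(j)+D_{i-1}(j)\bigr)\le3D_{i-1}(j)+24\lambda_i(j).$$
Repetition $i$ uses per-customer prices of at most $a_i$. By (1), the unit cost of $j$ is at most $\sum_ia_iD_i(j)=O(\sum_ia_i\lambda_i(j))$. By (1) again, this is within a constant factor of the expected unit cost of $Q_j$. $\square$

*Proof of Theorem 4.1.* The statement about $Round(R,0)$ is Lemma 4.8. The running time is polynomial by Lemma 4.3, because $z$ decreases in every iteration of the quota phase.

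Fix $\ell$, an optimal tree serving a set $O$, and the guess with $OPT_\ell\le B<2\,OPT_\ell$. We claim that at the start of each iteration of line 2, the current solution costs $O(B)$ and $|O\setminus S|\le z$. This holds initially.

Since $\ell-|S|\le z\le4q$, line 2(b) adds at most $5q$ customers. By Lemma 4.3 they cost $O(B\log2K)$ in total. If the quota is reached, we are done.

Otherwise $Dense$ has failed for all $k\le q$. Suppose $q$ customers of $O$ were still unserved. Split their part of the optimal tree according to the site of tier $T$ they use. One piece has $k\le q$ customers and costs at most $kB/q$. It is a reference solution, contradicting Lemma 4.7.

Hence $|O\setminus S|\le q-1$. As $|S|<|O|$, also $|S\setminus O|\le q-1$. By Lemma 4.8, line 2(c) produces a solution of cost $O(B)$ that misses at most $3(q-1)$ customers of $O$. It replaces the previous solution, so costs do not accumulate. This proves the claim. When $z=0$, all of $O$ is served. Thus $\gamma_\ell=O(\log2K)\,OPT_\ell$.

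Finally, let $s$ be least with $\ell\le\ell_s$. The first $\ell$ routes of the incremental solution come from $\mathcal S_{\ell_0},\dots,\mathcal S_{\ell_s}$, so they cost less than $2^{s+1}\gamma$. By the choice of $s$ we have $\gamma_\ell>2^{s-1}\gamma$. The first $\ell$ routes therefore cost at most $4\gamma_\ell$. $\square$

Separation entered the proof only through (2), and it can be dropped at a polynomial loss.

**Theorem 4.9.** *For monotone prices, the incremental and quota problems admit the ratio $O(K^2\log^22K)$ in deterministic polynomial time. All customers can be served at cost $O(K)\,OPT_n$.*

*Proof.* Run the algorithm with $\Pi=400mLp$ and $\Lambda=CmL\Pi$. Replace (2) by $\sigma_{i+1}\ge\sigma_i$. This affects three places.

- The second bound in (6) becomes $10mpk$. The larger $\Pi$ compensates for this in Lemma 4.4.
- In Lemma 4.6 we now have $\sum_h\sigma_hE_h\le4mp|W|$ and $\sigma_hH_i(I)\le\Pi|W|$. The sum of (10) is at most $(\Lambda/8+O(mL\Pi))|W|$, so (9) holds for large $C$.
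- In Lemma 4.8 we now have $\sum_i\sigma_{i+1}Y_i=O(mB)$.

Thus $Dense$ pays $O(m^2L^2\pi)$ per customer and $Round$ pays $O(mB)$. The rest of the proof of Theorem 4.1 is unchanged. $\square$

## 5 Connected and buy-at-bulk facility location

In *rooted connected facility location*, each customer pays its distance to an open facility. The open facilities must be joined to a given root by a core tree, at a price $M$ per unit of length.

**Corollary 5.1.** *Incremental rooted connected facility location with unit demands has a constant-competitive polynomial-time algorithm. The same constant holds if customers must visit any number of facility levels before entering the core, paying their distance along the way.*

*Proof.* Give each facility level a tier with $(b_t,c_t)=(0,1)$. Add a last tier with prices $(M,0)$ whose only site is the root, at cost zero. These prices are separated and $K=2$. $\square$

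In *buy-at-bulk facility location* we are given $J$ access cable types $(b^h,c^h)$. An edge carrying $x\ge1$ customers towards the facilities costs $\min_h(b^h+c^hx)$ per unit of length. The *connected* version also requires the rooted core tree.

**Corollary 5.2.** *Incremental buy-at-bulk facility location with unit demands has a polynomial-time algorithm with competitive ratio $O(\log(2+\min\{J,\log n\}))$. The same holds for the connected version if $M\ge\max_hb^h$.*

*Proof.* Round all positive access prices up to powers of two and delete dominated types. Order the remaining types by fixed price. From one type to the next, the fixed price at least doubles and the per-customer price at least halves.

Consider loads between 1 and $n$. If $b^{h+1}\le c^{h+1}$, type $h$ is never cheaper than type $h+1$. If $b^h\ge nc^h$, type $h+1$ is never cheaper than type $h$. Delete such superfluous types. The ratio $b^h/c^h$ at least quadruples with each step, so $O(1+\log n)$ types remain.

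Make each type a tier. In every tier but the last, every point is a free site. The sites of the last are the facilities. For the connected version, add a tier with prices $(4M,0)$ whose only site is the root. The prices are separated.

By subadditivity, any set of routes costs no more in the original problem than in the tiered one. Conversely, the original problem has an optimal access network that is a forest with one facility per component [22, Lemma 2]. Loads do not decrease towards the facilities, so neither does the index of the cheapest type. The forest thus gives a tiered solution of at most four times its cost. Theorem 4.1 completes the proof. $\square$

## 6 Conclusions

With unit demands, a common metric and monotone cable prices, a network with any number of facility tiers can be rolled out at a competitive ratio that depends only on the number of distinct per-customer prices. For separated prices the dependence is logarithmic.

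We did not obtain a ratio independent of $K$ for exact quotas. Lemma 4.8 shows that, for separated prices, an absolute constant is possible if the number of unserved customers may double. The logarithm enters in Lemmas 4.4 and 4.6, and we do not know whether it is necessary when many tiers have opening costs. It is also open whether separation is needed for a logarithmic ratio, and what can be achieved for prices that are not monotone. The algorithm has not been implemented, and its constants would have to be reduced considerably for practical use.
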